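# A short proof that semidefinite programming counts the communities of a weighted Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira, Cerqueira and Oliveira showed that a sequential test based on semidefinite programming consistently estimates the number of communities in a balanced weighted Stochastic Block Model. We give a short proof of this theorem, with an explicit dual solution for the noise and an explicit primal solution for the signal. Only second moments are needed, and the required separation of the means drops from order $K^6$ to order $K^2$. The proof does not use universality. We also give a short, separate proof of their universality theorem.

## 1. Introduction

In the Stochastic Block Model (SBM) [8], the vertices of a random graph are divided into communities, and the law of each edge depends on the communities of its endpoints. Most methods for recovering the communities take their number $K$ as an input. Ways of estimating $K$ include the sequential goodness-of-fit test of Lei [10] and the semidefinite program (SDP) of Yan, Sarkar and Cheng [15]. For sparse weighted graphs, Oliveira, Cerqueira and Oliveira [13] combined Lei's scheme with the SDP statistic of Montanari and Sen [11]. Their main theorem says that the resulting estimator is consistent.

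That proof has two long parts. The first bounds the SDP value of the noise with the sharp constant $2$, which Grothendieck's inequality alone [7] does not give. Following [11], it passes through a rank-constrained program, a partition function on a product of spheres, Lindeberg's method, a Gaussian comparison and the spectral edge of the GOE. The second part bounds the SDP value of the signal from below, through a case analysis of how two partitions intersect. For Erdős–Rényi graphs, Fan and Montanari [6] have another route to the first part, with a finer bound. They construct a dual solution and prove its feasibility by analyzing the non-backtracking matrix.

We replace the first part by an induction on the vertices and the second by a dimension count. The only probabilistic tools in the consistency proof are the Markov, Chebyshev and Efron–Stein inequalities.

Throughout, the weighted adjacency matrix $W\in\mathbb R^{n\times n}$ is symmetric, its entries on and above the diagonal are independent, and $\bar W=W-\mathbb EW$.

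**Assumption 1.** A labeling $z\in[K]^n$ divides the vertices into communities $\mathcal C_1,\dots,\mathcal C_K$ of size $n/K$, with $K$ fixed. The mean $\mathbb EW_{ij}$ is $M_{in}$ if $z_i=z_j$ and $M_{out}$ otherwise, and $\Delta:=M_{in}-M_{out}>0$.

**Assumption 2.** A number $w_+>0$ is given such that $\mathbb V[W_{ij}]\le w_+/n$ for all $i,j$.

The parameters $M_{in}$, $M_{out}$ and $w_+$ may depend on $n$. Both assumptions follow from Assumptions 1–3 of [13]. We do not need the sub-gamma tails or the growth conditions on $w_+$ imposed there.

### 1.1. Main results

**Definition A.** Let $\mathrm{PSD}_1(n)$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. For a symmetric matrix $M$, put
$$\mathrm{SDP}(M)=\max\{\langle M,X\rangle: X\in \mathrm{PSD}_1(n)\}.$$

Our main tool is the inequality $\mathbb E\,\mathrm{SDP}(\bar W)\le 2n\sqrt{w_+}$, valid for every $n$ (Theorem 1).

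Fix $\varepsilon>0$. The statistical results use the following separation condition: for some fixed $\eta>0$,
$$\Delta\ \ge\ (2+2\varepsilon+\eta)\,K(K-1)\,\frac{\sqrt{w_+}}{n}.\tag{1.1}$$

The first result concerns the tests of [13] between two given numbers of communities. It is stated precisely as Theorem 3.

**Theorem A.** *Let $r>s\ge1$. If (1.1) holds with $K=r$, both error probabilities of the SDP test of $s$ communities against $r$ communities tend to zero.*

We now recall the estimator of [13]. For each $K_0\geq1$, let $\hat z_{K_0}\in[K_0]^n$ be a labeling computed from the data. Divide the ordered pairs $(i,j)\in[n]^2$ into two classes, according to whether $\hat z_{K_0}$ gives $i$ and $j$ the same label. Let $(\hat M_{K_0})_{ij}$ be the average of $W$ over the class of $(i,j)$, and set
$$\hat K_n=\inf\big\{K_0\ge1:\ \mathrm{SDP}(W-\hat M_{K_0})\le 2n(1+\varepsilon)\sqrt{w_+}\big\}.$$
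As in [13, Section 4], we call $\hat z_K$ *consistent* if $\mathbb P(\hat z_K=z)\to1$, with equality understood up to a permutation of the labels. The main theorem, proved as Theorems 4 and 5, is the following.

**Theorem B.** *Suppose that Assumptions 1 and 2 hold.*

1. ***Non-overestimation.*** *If $\hat z_K$ is consistent, then $\mathbb P(\hat K_n>K)\to0$.*
2. ***Non-underestimation.*** *If (1.1) holds, then $\mathbb P(\hat K_n<K)\to0$, whatever the labelings $\hat z_{K_0}$ are.*

*Under both hypotheses, $\mathbb P(\hat K_n=K)\to1$.*

**Remark 1.** For $K\ge2$, the proof of [13, Theorem 7] requires $\Delta$ to exceed both
$$a=2K^4(K+1)^2(1+\varepsilon)\frac{\sqrt{w_+}}n\qquad\text{and}\qquad b=K(K-1)\log(2K-2)\frac{\sqrt{w_+}}n .$$
The condition in the introduction of [13] is $\Delta>\min\{a,b\sqrt{w_+}\}$. Since $w_+\to\infty$ there, it reduces to $\Delta>a$ for large $n$. The inequality $\Delta>a$ implies (1.1), so Theorem B covers both versions. The displayed statement of [13, Theorem 7] has $\min\{a,b\}$ in place of $\max\{a,b\}$. This is a misprint: Remark 3 shows that the statement is false with the minimum.

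### 1.2. Organization of the paper

Section 2 bounds the noise. Section 3 bounds the signal and proves Theorem A, and Section 4 proves Theorem B. Section 5 contains an example and Section 6 some closing comments. Appendix A proves the universality theorem, on which nothing else depends.

## 2. Semidefinite programs with random costs

Write $\|M\|_1=\sum_{i,j}|M_{ij}|$. We use two elementary facts about symmetric matrices:
$$|\mathrm{SDP}(M)-\mathrm{SDP}(M')|\le\|M-M'\|_1,\tag{2.1}$$
$$A\succeq0\ \text{ and }\ A+M\text{ diagonal}\quad\Longrightarrow\quad \mathrm{SDP}(M)\le\operatorname{tr}(A+M).\tag{2.2}$$
The first holds because every $X\in\mathrm{PSD}_1(n)$ has entries in $[-1,1]$. The second is weak duality: $\langle M,X\rangle\le\langle A+M,X\rangle=\operatorname{tr}(A+M)$.

In this section $Y$ is a symmetric $n\times n$ matrix whose entries $Y_{ij}$, $i\le j$, are independent and centered, with finite variances $\sigma_{ij}^2$.

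The Efron–Stein inequality [3, Theorem 3.1] states that a square-integrable function $Z$ of independent variables satisfies $\mathbb V[Z]\le\frac12\sum_e\mathbb E(Z-Z^{(e)})^2$, where $Z^{(e)}$ is obtained by resampling the $e$-th variable. In [13] it is applied to a partition function. By (2.1) it applies directly to the SDP, and gives
$$\mathbb V[\mathrm{SDP}(Y)]\le 4\sum_{i<j}\sigma_{ij}^2+\sum_i\sigma_{ii}^2.\tag{2.3}$$

**Theorem 1.** *If $\sigma_{ij}^2\le w_+/n$ for all $i,j$, then $\mathbb E\,\mathrm{SDP}(Y)\le(2n-1)\sqrt{w_+}$. Moreover, for every $t>0$,*
$$\mathbb P\big(\mathrm{SDP}(Y)>(2+t)n\sqrt{w_+}\big)\le\frac{2}{t^2n}.$$

We build the matrix $A$ of (2.2) one vertex at a time, keeping track of the trace of its inverse. This potential, and the idea of paying for each update by a small shift of the spectrum, come from the barrier method of Batson, Spielman and Srivastava [1]. The method was applied to random covariance matrices in [14] and [4]. Here we may choose each new diagonal entry after seeing its row. This makes positivity automatic, so no tail estimate is needed.

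*Proof.* By scaling, assume $w_+=1$. We define positive definite matrices $A_k\in\mathbb R^{k\times k}$, starting from $A_1=(1)$. Given $A_k$ with $k<n$, put
$$y=(Y_{1,k+1},\dots,Y_{k,k+1})^T,\qquad G=\Big(A_k+\tfrac1nI\Big)^{-1},\qquad 
A_{k+1}=\begin{pmatrix}A_k+\frac1nI&-y\\-y^T&1+y^TGy\end{pmatrix}.$$
The Schur complement of the upper left block is $1$. Hence $A_{k+1}\succ0$ and
$$A_{k+1}^{-1}=\begin{pmatrix}G+Gyy^TG&Gy\\y^TG&1\end{pmatrix}.$$

The matrix $A_k$ depends only on the entries $Y_{ij}$ with $i,j\le k$, so it is independent of $y$. Also $\mathbb E[yy^T]\preceq\frac1nI$. Therefore
$$\mathbb E\big[\operatorname{tr}A_{k+1}^{-1}\,\big|\,A_k\big]\le\operatorname{tr}\Big(G+\tfrac1nG^2\Big)+1\le\operatorname{tr}A_k^{-1}+1.$$
The last step applies, to each eigenvalue $\lambda>0$ of $A_k$ and with $h=1/n$, the inequality
$$\frac1{\lambda+h}+\frac h{(\lambda+h)^2}\le\frac1{\lambda+h}+\frac h{\lambda(\lambda+h)}=\frac1\lambda .$$
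By induction, $\mathbb E\operatorname{tr}A_k^{-1}\le k$. It follows that $\mathbb E[y^TGy]\le\frac1n\mathbb E\operatorname{tr}G\le k/n$. Since $\operatorname{tr}A_{k+1}=\operatorname{tr}A_k+k/n+1+y^TGy$, we get
$$\mathbb E\operatorname{tr}A_n\le1+\sum_{k=1}^{n-1}\Big(1+\frac{2k}n\Big)=2n-1.$$

By construction $A_n+Y$ is diagonal, and $\mathbb E\operatorname{tr}Y=0$. So (2.2) gives $\mathbb E\,\mathrm{SDP}(Y)\le2n-1$. By (2.3) the variance of $\mathrm{SDP}(Y)$ is at most $2n$, and Chebyshev's inequality gives the tail bound. ∎

The constant $2$ is asymptotically attained by Gaussian matrices [11, Theorem 5]. Theorem 1 takes the place of universality in the rest of the paper. Universality has its own interest, however, and in Appendix A we prove the following version and check that it implies [13, Theorem 1].

**Theorem 2.** *Suppose that the entries of $Y$ have finite third moments. Let $D$ be symmetric and independent of $Y$, with independent entries $D_{ij}\sim\mathcal N(0,\sigma_{ij}^2)$ for $i\le j$. For all $\beta,\delta>0$, with probability at least $1-n^{-\delta}$,*
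$$\frac1n|\mathrm{SDP}(Y)-\mathrm{SDP}(D)|\le\frac1\beta+\frac{72\beta^2}{n}\sum_{i\le j}\mathbb E|Y_{ij}|^3+\Big(8n^{\delta-2}\sum_{i\le j}\sigma_{ij}^2\Big)^{1/2}.$$

## 3. Community detection

### 3.1. Fitting too few communities

We collect all lower-order errors in one random variable $R$. Define
$$S_{pq}=\sum_{i\in\mathcal C_p,\ j\in\mathcal C_q}\bar W_{ij},\qquad \rho=\frac K{n^2}\|\bar W\|_1,\qquad R=\sum_{p,q=1}^K|S_{pq}|+\sum_{i=1}^n|\bar W_{ii}|+n\rho.$$
Each sum $S_{pq}$ has $(n/K)^2$ terms, and each independent entry occurs in it at most twice. Thus $\mathbb ES_{pq}^2\le2nw_+/K^2$. Together with $\mathbb E|\bar W_{ij}|\le\sqrt{w_+/n}$, this gives
$$\mathbb ER\le(\sqrt2K+1+K)\sqrt{nw_+}\le4K\sqrt{nw_+}.$$
By Markov's inequality, for every $t>0$,
$$\mathbb P\big(R\ge tn\sqrt{w_+}\big)\le\frac{4K}{t\sqrt n}.\tag{3.1}$$

The next lemma holds for every realization of $W$, so $u$ and $N$ may depend on the data.

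**Lemma 1.** *Let $K\ge2$ and $u\in[K-1]^n$. Let $N$ be a symmetric matrix such that $N_{ij}$ depends only on $(u_i,u_j)$, and $N_{ii}\le M_{in}+\rho$ for all $i$. Then*
$$\mathrm{SDP}(W-N)\ge\frac{\Delta n^2}{K(K-1)}-R.$$

*Proof.* Consider the vectors $v\in\mathbb R^n$ of the form $v_i=x_{z_i}$, with $x\in\mathbb R^K$. The equations
$$\sum_{i:\,u_i=\ell}v_i=0,\qquad \ell=1,\dots,K-1,$$
are $K-1$ homogeneous linear equations in $K$ unknowns, so they have a solution $x\ne0$. Scale it so that $\max_p|x_p|=1$.

The equations imply $Nv=0$. Adding them gives $\sum_iv_i=0$, that is, $\sum_px_p=0$. So one coordinate of $x$ is $\pm1$ and the other $K-1$ add up to $\mp1$. By Cauchy–Schwarz, $\sum_px_p^2\ge1+\frac1{K-1}=\frac K{K-1}$. Hence
$$v^T(W-N)v=\Delta\frac{n^2}{K^2}\sum_px_p^2+\sum_{p,q}x_px_qS_{pq}\ge\frac{\Delta n^2}{K(K-1)}-\sum_{p,q}|S_{pq}|.$$

The matrix $X=vv^T+\operatorname{diag}(1-v_i^2)$ belongs to $\mathrm{PSD}_1(n)$. Its second summand contributes
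$$\sum_i(1-v_i^2)(W_{ii}-N_{ii})\ge-\sum_i|\bar W_{ii}|-n\rho$$
to $\langle W-N,X\rangle$. Adding the last two displays proves the lemma. ∎

### 3.2. Distinguishing between $r$ and $s$ communities

Let $r>s\ge1$. For $s\ge2$, let $M_s$ be the mean matrix of a given balanced partition into $s$ communities, with entries $M_{in}$ and $M_{out}$. Let $M_1$ be the constant matrix with entries $(M_{in}+M_{out})/2$. The null hypothesis is $\mathbb EW=M_s$, and the alternative is Assumption 1 with $K=r$. Assumption 2 holds under both. The test rejects when
$$\mathrm{SDP}(W-M_s)>2n(1+\varepsilon)\sqrt{w_+}.$$

**Theorem 3.** *The Type I error is at most $1/(2\varepsilon^2n)$. If (1.1) holds with $K=r$, the Type II error is at most $4r/(\eta\sqrt n)$.*

*Proof.* **Type I error.** Apply Theorem 1 to $Y=W-M_s$ with $t=2\varepsilon$.

**Type II error.** Lemma 1 with $N=M_s$, together with (1.1), gives
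$$\mathrm{SDP}(W-M_s)\ge(2+2\varepsilon+\eta)n\sqrt{w_+}-R.$$
So the test rejects unless $R\ge\eta n\sqrt{w_+}$. Now apply (3.1). ∎

**Remark 2.** Theorems 2 and 4 of [13] require $n\Delta/\sqrt{w_+}$ to exceed $8(1+\varepsilon)$ when $(r,s)=(2,1)$, and $2(1+\varepsilon)r^2s^2$ when $s\ge2$. Each condition implies (1.1). Also, Lemma 1 with the nonrandom matrix $W=M_r$ gives $\mathrm{SDP}(M_r-M_s)\ge\Delta n^2/(r(r-1))$. This improves the bound $2\Delta n^2/(r^2s^2)$ of [13, Appendix B].

## 4. Estimating $K$

We prove the two parts of Theorem B with explicit error bounds.

**Theorem 4 (Non-overestimation).** *Under Assumptions 1 and 2,*
$$\mathbb P(\hat K_n>K)\le\mathbb P(\hat z_K\ne z)+\frac2{\varepsilon^2n}+\frac{4K}{\varepsilon\sqrt n}.$$

*Proof.* Suppose that $\hat z_K=z$. On each of the two classes of pairs, the matrix $\hat M_K-\mathbb EW$ then equals the average of $\bar W$ over that class. Hence
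$$\|\hat M_K-\mathbb EW\|_1=\Big|\sum_pS_{pp}\Big|+\Big|\sum_{p\ne q}S_{pq}\Big|\le R.$$
If also $\hat K_n>K$, then by (2.1),
$$2n(1+\varepsilon)\sqrt{w_+}<\mathrm{SDP}(W-\hat M_K)\le\mathrm{SDP}(\bar W)+R.$$
So $\mathrm{SDP}(\bar W)>(2+\varepsilon)n\sqrt{w_+}$ or $R>\varepsilon n\sqrt{w_+}$. Theorem 1 and (3.1) bound the probabilities of these two events. ∎

**Theorem 5 (Non-underestimation).** *Under Assumptions 1 and 2 and condition (1.1),*
$$\mathbb P(\hat K_n<K)\le\frac{4K}{\eta\sqrt n}.$$

*Proof.* There is nothing to prove if $K=1$. Otherwise, let $K_0<K$. By Cauchy–Schwarz, at least $n^2/K_0\geq n^2/K$ ordered pairs receive equal labels from $\hat z_{K_0}$. Every diagonal entry of $\hat M_{K_0}$ is the average of $W$ over these pairs. Since $W_{ij}\le M_{in}+|\bar W_{ij}|$, this average is at most $M_{in}+\rho$.

Thus Lemma 1 applies with $u=\hat z_{K_0}$ and $N=\hat M_{K_0}$. By (1.1),
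$$\mathrm{SDP}(W-\hat M_{K_0})\ge(2+2\varepsilon+\eta)n\sqrt{w_+}-R\qquad\text{for all }K_0<K.$$
So $\hat K_n<K$ forces $R\ge\eta n\sqrt{w_+}$, and (3.1) completes the proof. ∎

**Remark 3.** For $K=2$, the constant in (1.1) is optimal for this estimator. Take nonrandom weights $W=\mathbb EW$, with $w_+=\sqrt n$ and $\Delta=4(1+\varepsilon)\sqrt{w_+}/n$. This is (1.1) with $\eta=0$. If $x_0\in\{\pm1\}^n$ encodes the two communities, then $W-\hat M_1=\frac\Delta2x_0x_0^T$, and
$$\mathrm{SDP}(W-\hat M_1)=\frac{\Delta n^2}2=2n(1+\varepsilon)\sqrt{w_+}.$$
Hence $\hat K_n=1$. The example satisfies Assumptions 1–3 of [13] with $\nu_{ij}=w_+/n$ and $c_{ij}=1$, and its communities can be read off from $W$. It also has $\Delta>b$, which justifies the last sentence of Remark 1.

## 5. Example: zero-inflated Gaussian weights

In the example of [13], each weight is a product of independent Bernoulli and Gaussian variables. Their laws are $\mathrm{Ber}(a_n/n)$ and $\mathcal N(\mu_{in},\tau_1^2)$ within communities, and $\mathrm{Ber}(b_n/n)$ and $\mathcal N(\mu_{out},\tau_2^2)$ between communities. Bounding each variance by the second moment shows that Assumption 2 holds for any
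$$w_+\ge\max\{a_n(\mu_{in}^2+\tau_1^2),\ b_n(\mu_{out}^2+\tau_2^2)\}.$$
Condition (1.1) becomes
$$a_n\mu_{in}-b_n\mu_{out}\ge(2+2\varepsilon+\eta)K(K-1)\sqrt{w_+}.$$
The Gaussian laws may be replaced by any laws with the same means and variances.

## 6. Discussion and final considerations

Theorems 1, 3 and 5 apply to heavy-tailed weights and to graphs of bounded average degree. Theorem 4, like its counterpart in [13], gives consistency only when the labels are recovered exactly at the true value of $K$. It is natural to ask how far this hypothesis can be weakened.

We have not revisited the partial recovery of the communities in [13, Theorems 3 and 5]. The probabilistic input to those results is an upper bound on $\mathrm{SDP}(\pm\bar W)$, which Theorem 1 also supplies.

## Appendix A. Universality of the SDP function

We use Lindeberg's method (see [5]), as do [11], [13] and, more recently, [2]. Those papers first restrict the rank and then smooth the maximum by a partition function. We smooth the full program in one step with the log-determinant barrier. The duality gap and the derivative estimate below are standard in interior-point theory [12], and we include their proofs. Self-concordant barriers were combined with Lindeberg's method by Koehler and Sohn [9], in their work on ellipsoid fitting.

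For symmetric $M$, define
$$f(M)=\max\{\langle M,X\rangle+\log\det X:\ X\in\mathrm{PSD}_1(n),\ X\succ0\}.$$

**Lemma 2.** *The function $f$ is smooth. For all symmetric $M$ and $H$,*
$$\mathrm{SDP}(M)-n\le f(2M)-f(M)\le\mathrm{SDP}(M)\qquad\text{and}\qquad\Big|\frac{d^3}{dt^3}f(M+tH)\Big|\le2\|H\|_1^3.$$

*Proof.* The objective has a negative definite Hessian and tends to $-\infty$ as $X$ becomes singular. So it has a unique maximizer $X$, characterized by the condition that $M+X^{-1}$ is diagonal. By the implicit function theorem, $X$ depends smoothly on $M$.

**Approximation.** By (2.2) with $A=X^{-1}$,
$$\mathrm{SDP}(M)\le\operatorname{tr}(M+X^{-1})=\langle M+X^{-1},X\rangle=\langle M,X\rangle+n.$$
Using $X$ as a candidate in the definition of $f(2M)$ gives $f(2M)\ge f(M)+\langle M,X\rangle$, and the lower bound follows. The upper bound holds because the maximum of a sum is at most the sum of the maxima.

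**Third derivative.** Put $g(t)=f(M+tH)$, and let $X=X(t)$ be the corresponding maximizer. Its derivatives $\dot X$ and $\ddot X$ have zero diagonal, so they are orthogonal to every diagonal matrix. In particular, $g'=\langle H,X\rangle$. Differentiating the optimality condition once and twice shows that
$$H-X^{-1}\dot XX^{-1}\qquad\text{and}\qquad 2X^{-1}\dot XX^{-1}\dot XX^{-1}-X^{-1}\ddot XX^{-1}$$
are diagonal. With $U=X^{-1/2}\dot XX^{-1/2}$, we obtain
$$g''=\langle H,\dot X\rangle=\operatorname{tr}U^2,\qquad g'''=\langle H,\ddot X\rangle=\langle\dot X,X^{-1}\ddot XX^{-1}\rangle=2\operatorname{tr}U^3.$$
The first identity says that $\|U\|_F^2=\langle X^{1/2}HX^{1/2},U\rangle$. The columns $\xi_i$ of $X^{1/2}$ are unit vectors, so
$$\|U\|_F\le\|X^{1/2}HX^{1/2}\|_F=\Big\|\sum_{i,j}H_{ij}\xi_i\xi_j^T\Big\|_F\le\|H\|_1.$$
Hence $|g'''|\le2\|U\|_F^3\le2\|H\|_1^3$. ∎

*Proof of Theorem 2.* Set $F(M)=\beta^{-1}\big(f(2\beta M)-f(\beta M)\big)$. By Lemma 2,
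$$0\le\mathrm{SDP}(M)-F(M)\le n/\beta.$$
Each variable $M_{ij}=M_{ji}$ corresponds to a direction $H$ with $\|H\|_1\le2$. So the third derivative of $F$ in that variable is bounded in absolute value by $\beta^{-1}\big(2(4\beta)^3+2(2\beta)^3\big)=144\beta^2$.

Replace the entries $Y_{ij}$, $i\le j$, by $D_{ij}$ one at a time. At each step, condition on the other entries and expand $F$ to second order about the value $0$ of the current entry. The first two moments of $Y_{ij}$ and $D_{ij}$ agree, so the expectation of $F$ changes by at most $24\beta^2(\mathbb E|Y_{ij}|^3+\mathbb E|D_{ij}|^3)$. Since $\mathbb E|D_{ij}|^3\le2\sigma_{ij}^3\le2\,\mathbb E|Y_{ij}|^3$, we get
$$|\mathbb E\,\mathrm{SDP}(Y)-\mathbb E\,\mathrm{SDP}(D)|\le\frac n\beta+72\beta^2\sum_{i\le j}\mathbb E|Y_{ij}|^3.$$
By (2.3), the variance of $\mathrm{SDP}(Y)-\mathrm{SDP}(D)$ is at most $8\sum_{i\le j}\sigma_{ij}^2$. Chebyshev's inequality completes the proof. ∎

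**Remark 4.** In [13, Theorem 1] the entries are sub-gamma. Dropping the indices $ij$, this means that
$$\log\mathbb Ee^{\lambda Y}\le\frac{\lambda^2\nu}{2(1-c|\lambda|)}\qquad\text{for }|\lambda|<1/c.$$
Letting $\lambda\to0$ gives $\sigma^2\le\nu$. Taking $\lambda=1/(2c+2\sqrt\nu)$ and using $|t|^3\le4(\cosh t-1)$ gives
$$\mathbb E|Y|^3\le4\lambda^{-3}\big(e^{\lambda^2\nu}-1\big)\le8\nu/\lambda=16(c\nu+\nu^{3/2}).$$
So Theorem 2 yields, with probability at least $1-n^{-\delta}$ and up to a universal constant,
$$\frac1n|\mathrm{SDP}(Y)-\mathrm{SDP}(D)|\lesssim\frac1\beta+\frac{\beta^2}n\sum_{i\le j}\big(c_{ij}\nu_{ij}+\nu_{ij}^{3/2}\big)+\Big(n^{\delta-2}\sum_{i\le j}\nu_{ij}\Big)^{1/2}.$$
The bound in [13, Theorem 1] has one more nonnegative term, and has $\frac{k-1}{2\beta}\log(C/\epsilon)$ in place of $1/\beta$, where $k\ge8$ and $0<\epsilon<\frac12$. That quantity exceeds $1/\beta$ already for $C=1$, so [13, Theorem 1] follows.
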